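# Worth-of-Tails: Tight Limits on Tail Adaptation in Tsallis-Regularized Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Tails (Hsu, Lei and Chen, 2026) tunes a Tsallis-regularized selection rule to the proxy-reward tail of each prompt. We determine how much such tuning can achieve. Let rewards lie in $[0,1]$, let the proxy have $L^2$ error at most $\epsilon$, and measure regret against all policies of coverage at most $C\ge2$. Assume that $\epsilon$ and $C$ are known and that $\eta=\epsilon\sqrt C\le1/32$.

Suppose a rule sees the entire proxy distribution and deterministically picks one of $k$ settings of sample size, temperature and Tsallis order, with the order at most $\alpha$. For fixed $k$ and $1<\alpha<2$, we prove that the minimax regret is $\Theta(\eta^{2k/(2k+2-\alpha)})$. With unlimited settings it is $\Theta(\eta\sqrt{\log(1/\eta)})$. Both rates come from one formula that is tight up to universal constants for every order and every $k$. For plain Best-of-$N$, choosing between two sample sizes already improves the known rate $\eta^{2/3}$ to $\eta^{4/5}$. In contrast, knowing the endpoint tail index exactly is worth at most a constant factor in the worst case.

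## 1 Introduction

Inference-time alignment draws several responses from a reference model and uses a proxy reward to choose among them. Best-of-$N$ (BoN) takes the highest score (Stiennon et al., 2020). Soft BoN (sBoN) samples with exponential weights (Verdun et al., 2025). Inference-Time Pessimism (ITP) samples with thresholded linear weights (Huang et al., 2025).

Hsu, Lei and Chen (2026) connect these rules through the Tsallis divergence, whose order runs from $1$ for sBoN to $2$ for ITP. Their Best-of-Tails (BoT) sets the order for each prompt from a Hill estimate of the reward tail. They describe this step as a soft classification of prompts into two regimes, and argue that a tail index can replace the full reward distribution. Their analysis expands an upper bound on regret in a Beta model. It leaves open how much adaptation can gain, how many regimes are needed, and whether the tail index is the right statistic.

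We answer these questions in the worst-case framework of Huang et al. (2025), which assumes bounded rewards, a known mean-square error bound, and an arbitrary comparator of bounded coverage. In §2 we let a rule sort prompts into $k$ regimes by any deterministic function of the proxy distribution, with a separately tuned selector for each regime. We give its minimax regret up to universal constants. At every order other than $2$, each additional regime strictly improves the exponent, but no number of regimes removes a final factor $\sqrt{\log(1/\eta)}$.

In §3 we present the lower bound. We also show that the endpoint tail index does not improve the worst-case rate, and that BoT with a fixed pivot does not improve on the rate of non-adaptive sBoN. In §4 we give a rule that attains the lower bound using proxy scores alone. §5 discusses limitations. All proofs are in the Appendix.

## 2 Tail Adaptation through Regret Analysis

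We fix a prompt and omit it from the notation. Expectations of functions of a response, and the norm $\|\cdot\|=\|\cdot\|_{L^2}$, are taken under $\pi_{\rm ref}$. We identify a policy with its density $w$ relative to $\pi_{\rm ref}$ and write $J_r(w)=\mathbb E[wr]$. Let
$$\log_\beta t=\frac{t^{\beta-1}-1}{\beta-1},\qquad \exp_\beta z=[1+(\beta-1)z]_+^{1/(\beta-1)},$$
with the ordinary logarithm and exponential at $\beta=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout,
$$C\ge2,\qquad 0<\eta=\epsilon\sqrt C\le\tfrac1{32},\qquad L=\log(1/\eta).$$

**Inference-time regret.** An *instance* consists of $\pi_{\rm ref}$, rewards $\hat r,r^*$ with values in $[0,1]$ and $\|\hat r-r^*\|\le\epsilon$, and a comparator $v^*$ with coverage $\mathbb E[(v^*)^2]\le C$. The regret of $w$ is $J_{r^*}(v^*)-J_{r^*}(w)$. As in Huang et al. (2025), the comparator need not maximize $r^*$. Hsu et al. take it to be a maximizer, although their general regret bound uses only its coverage. We return to this distinction in §5.

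**Tsallis selectors.** A *selector* has an order $\beta\ge1$, a temperature $\lambda\ge0$ and a sample size $N$. It draws $N$ independent responses, with proxy rewards $r_1,\dots,r_N$. It returns the $j$th with probability $p_j$, where $p$ maximizes
$$\sum_jp_jr_j-\frac\lambda\beta D_\beta(p),\qquad D_\beta(p)=\sum_jp_j\log_\beta(Np_j).\tag{1}$$
For $\lambda>0$, the optimality conditions give
$$Np_j=\exp_\beta\big((r_j-\tau)/\lambda\big),\tag{2}$$
where $\tau$ normalizes $p$. For $\lambda=0$ we break ties uniformly and obtain BoN. Order $1$ is sBoN, and order $2$ has the weights of ITP. The output density is $w(y)=\mathbb E[Np_1\mid y_1=y]$.

Eq. (2) is the entmax map (Peters et al., 2019), which Kobayashi (2026) also applies to candidate selection. Hsu et al. mention the normalizing shift in their appendix, but their Algorithm 1 omits it and rescales the weights instead. We treat both versions of BoT in §3.2.

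**Adaptive rules.** We group selectors by how close their order may come to $2$. The label $\alpha=\infty$ denotes BoN.

| Range of $\alpha$ | Family $\mathcal F_\alpha$ | $\theta$ | $\psi(t)$ for $t\ge1$ |
|---|---|---|---|
| $1\le\alpha\le2$ | orders $\beta\le\alpha$ | $2-\alpha$ | $t/(1+\log_\alpha t)$ |
| $2<\alpha<\infty$ | orders $\beta\ge\alpha$ | $(\alpha-2)/(\alpha-1)$ | $t^\theta$ |
| $\alpha=\infty$ | $\lambda=0$ | $1$ | $t$ |

A *$k$-regime rule* consists of a menu of at most $k$ selectors from $\mathcal F_\alpha$ and a deterministic map from $(\pi_{\rm ref},\hat r)$ to the menu. Both may depend on $\epsilon$ and $C$. For $k=\infty$, the menu is all of $\mathcal F_\alpha$. Let $R_k(\alpha)$ be the infimum, over these rules, of the worst-case regret. Define
$$\Lambda=\frac{\psi(C/\eta)}{\psi(C)},\qquad \rho=\Lambda^{1/(2k+\theta)},$$
with $\rho=1$ when $k=\infty$.

**Proposition 1.** *For all $C\ge2$, $\eta\le1/32$, $\alpha\in[1,\infty]$ and $k\in\{1,2,\dots,\infty\}$,*
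$$R_k(\alpha)\asymp\eta\,\sqrt{\min\{k,\,1+\theta L\}}\;\Lambda^{1/(2k+\theta)}.\tag{3}$$

This follows from Propositions 2 and 4 below. For $1<\alpha\le2$, Lemma A.1 gives $(\alpha-1)\eta^{-\theta}\le\Lambda\le\eta^{-\theta}$. Thus, for fixed $C$, $\alpha$ and $k$, Eq. (3) gives the following rates as $\eta\to0$.

| Selectors | No adaptation | $k$ regimes | Unlimited adaptation |
|---|---|---|---|
| BoN | $\eta^{2/3}$ | $\eta^{2k/(2k+1)}$ | $\eta\sqrt L$ |
| sBoN | $(\eta^2/L)^{1/3}$ | $(\eta^{2k}/L)^{1/(2k+1)}$ | $\eta\sqrt L$ |
| $1<\alpha<2$ | $\eta^{2/(4-\alpha)}$ | $\eta^{2k/(2k+2-\alpha)}$ | $\eta\sqrt L$ |
| $\alpha=2$ | $\eta$ | $\eta$ | $\eta$ |

A finite order $\alpha>2$ has the same rates as its conjugate $\alpha/(\alpha-1)$.

**Fixed rules.** The closest earlier results are those of Huang et al. (2025). They show that regret of order $\eta$ is unavoidable and that ITP attains it (their Proposition 2.3 and Theorem 4.1). For BoN, they prove an upper bound $O((\eta^2\log(1/\epsilon))^{1/3})$ and, at constant coverage, a lower bound $\widetilde\Omega(\epsilon^{2/3})$ (Theorems 3.1 and 3.2). The last row of the table, and its first entry up to logarithms, are therefore essentially theirs. Their hard instance for BoN is chosen after $N$, so it does not apply when $N$ adapts to the proxy distribution.

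Aminian et al. (2025) and Liu et al. (2026) give regret bounds for smoothed variants of BoN under other error measures. Under mean-square error and fixed coverage, the table shows that sBoN improves the worst case of BoN by a factor of order exactly $L^{1/3}$. Sriraman and Block (2026) show that BoN is near-optimal when both the objective and the error are defined through win rates. We keep expected reward and mean-square error, and obtain near-optimality by adapting $N$.

**Tails and tuning.** Kwa et al. (2024) and Zhang et al. (2026) study how heavy tails affect divergence-regularized alignment. Khalaf et al. (2025) tune inference-time parameters against reward hacking, and Raman et al. (2025) adapt sampling budgets to prompts. We are not aware of earlier minimax rates in terms of the number of regimes.

## 3 Reward Tails and the Limits of Adaptation

### 3.1 Hiding Reward between the Regimes

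**Proposition 2.** *Under the assumptions of Proposition 1, fix any menu of at most $k$ selectors from $\mathcal F_\alpha$.*

- ***Deterministic choice.*** *There is a pair $(\pi_{\rm ref},\hat r)$ on a finite response set such that each selector in the menu has regret*
$$\gtrsim\eta\rho\sqrt{\min\{k,1+\theta L\}}$$
*for some admissible $r^*$ and $v^*$.*
- ***Random choice.*** *If $k<\infty$, there is a pair on which each mixture of the menu has regret $\gtrsim\eta\rho$ for some admissible $r^*$ and $v^*$.*

The second part covers regimes estimated from an independent pilot sample. It shows that randomizing the choice does not change the rate for fixed $k$.

Here is the idea of the proof. Start from a constant proxy reward, and add a response of probability $C/t^2$ whose reward is higher by $gt/C$. A comparator gains about $g$ from this response, for any $t$ between roughly $C$ and $C/g$. We place rarer decoy responses at all these scales. Their proxy advantage can be erased within the error budget.

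A selector profits from a real response, beyond what it risks on decoys, only in one window of scales. Across that window, $\psi$ changes by a factor of about $(g/\eta)^2$. Asking $k$ windows to cover the whole range gives $g\approx\eta\rho$. For $g$ smaller by a constant factor, about $k$ scales remain uncovered. The comparator combines them and gains about $g\sqrt k$.

For $k=\infty$, the decoys alone form the hard distribution. They follow a discretized Pareto law of exponent $2$, spread over about $1+\theta L$ scales. The comparator uses all these scales, whereas each selector effectively uses a bounded number.

### 3.2 Does the Tail Index Help?

For sorted rewards $r_{(1)}\ge\dots\ge r_{(N)}$, a cutoff $1\le K<N$ and a pivot $\kappa_0>0$, BoT computes the Hill (1975) estimate and an order:
$$\hat\kappa=\frac1K\sum_{i=1}^K\log\frac{1-r_{(K+1)}}{1-r_{(i)}},\qquad\hat\alpha=1+\frac{\hat\kappa}{\hat\kappa+\kappa_0}.$$

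**Proposition 3.**

- ***(a) Exact index.*** *Under the assumptions of Proposition 1, fix $\kappa>0$. Restrict to instances in which $\Pr(1-\hat r\le z)$ is a positive multiple of $z^{1/\kappa}$ for $z\le1/4$. Every selector in $\mathcal F_\alpha$ still has worst-case regret $\gtrsim R_1(\alpha)$.*
- ***(b) BoT without the shift.*** *For all $N$, $K$, $\kappa_0$ and $\lambda>0$, the rule $p_j\propto\exp_{\hat\alpha}(r_j/\lambda)$ has worst-case regret at least $1/8$, even when $\hat r=r^*$ and $C=2$.*
- ***(c) BoT with the shift.*** *Fix $\kappa_0$ and let $C=2$. For $\epsilon$ sufficiently small in terms of $\kappa_0$, and for all $N,K,\lambda$, the rule (1) with $\beta=\hat\alpha$ has worst-case regret at least $\frac1{60}\big(\epsilon^2/\log(1/\epsilon)\big)^{1/3}$.*

Parts (b) and (c) compute $\hat\kappa$ from the candidates themselves, as BoT does. By (a), BoN with $N$ chosen from the exact endpoint index stays at the rate $\eta^{2/3}$. By Proposition 1, one well-chosen bit about the proxy distribution gives $\eta^{4/5}$.

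## 4 An Optimal Tail-Adaptive Rule

The useful statistic is how the second moment of the excess reward is divided among quantile scales. We cut the upper tail into $k$ bands and assign a selector to each.

### 4.1 Deciding the Prompt-Dependent Regime

Replace $k$ by $\min\{k,\lfloor1+\theta L\rfloor\}$, and compute $\rho$ for this value. Let $\gamma=\rho^{2/\theta}$, with $\gamma=1$ if $\theta=0$. For $1\le i\le k$, set
$$s_0=1,\qquad s_1=\max\Big\{L,\frac1{\eta\rho\gamma^{k-1}}\Big\},\qquad s_i=s_1\gamma^{i-1},$$
$$M_0=144C,\qquad M_i=M_0s_i^2,\qquad N_i=\Big\lceil\sqrt{M_{i-1}M_i}\Big\rceil.$$
Band $i$ consists of the upper quantiles between $1/M_i$ and $1/M_{i-1}$. Its selector has sample size $N_i$, order $\alpha$ (irrelevant for BoN), and temperature $\lambda_i$, where
$$\Delta_i=\epsilon\sqrt{\frac{M_{i-1}\psi(N_i)}{\psi(M_{i-1})}},\qquad
\lambda_i=\begin{cases}\alpha\Delta_i/(1+\log_\alpha M_{i-1}),&\alpha\le2,\\[2pt] \alpha(\alpha-1)\Delta_i/(M_{i-1}N_i^{\alpha-2}),&2<\alpha<\infty,\\[2pt] 0,&\alpha=\infty.\end{cases}$$

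**Algorithm 1.**

1. For each $i$, compute the expected optimal value $O_i$ of (1) under selector $i$.
2. Choose the $i$ that maximizes $\Gamma_i=O_i-3\Delta_i$.
3. Run selector $i$ on fresh candidates.

**Proposition 4.** *Under the assumptions of Proposition 1, Algorithm 1 has regret at most a universal constant times the right side of Eq. (3), on every instance.*

### 4.2 Practical Implementation

The optimal value of (1) lies in $[0,1]$ and depends only on proxy scores. We can therefore estimate each $O_i$ from $\lceil\eta^{-2}\log(2k/\eta)\rceil$ independent batches. By Hoeffding's inequality, all estimates are within $\eta$ of their means with probability at least $1-\eta$. The proof of Proposition 4 shows that $\Gamma_i$ lower-bounds the true value of selector $i$. Using the estimates thus adds at most $3\eta$ to the regret bound.

## 5 Final Remark

**Limitations.** These are worst-case results. They do not contradict the experiments of Hsu et al., and the hard instances lie outside their exact Beta model. The constants are not optimized, and the constant in Proposition 2 is far too small for numerical use. Algorithm 1 needs $\epsilon$ and $C$. Its batches can have size up to $O(CL^2/\eta^2)$, compared with $\widetilde O(C/\eta)$ samples for ITP.

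The lower bounds above order $\eta$ use comparators that need not maximize $r^*$. For the polynomial separations in Proposition 1, this is necessary. If a maximizer has coverage at most $C$, then the optimal responses have reference probability at least $1/C$, by Cauchy–Schwarz. Theorem 3.4 of Huang et al. (2025) then gives non-adaptive BoN regret $O(\eta\sqrt{\log(1/\epsilon)})$, so adaptation has at most a logarithmic factor to gain.

**Future directions.** It remains to find the exact dependence on $k$ for randomized rules, and the rate when the number of regimes and the total number of samples are both limited.

## References

- Aminian, G., et al. (2025). Best-of-N through the smoothing lens: KL divergence and regret analysis. arXiv:2507.05913.
- Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3.
- Hsu, H., Lei, E., and Chen, C.-F. (2026). Best-of-Tails: Bridging optimism and pessimism in inference-time alignment. arXiv:2603.06797.
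- Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A., and Foster, D. J. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.
- Khalaf, H., et al. (2025). Inference-time reward hacking in large language models. Preprint.
- Kobayashi, T. (2026). Flexible empowerment at reasoning with extended Best-of-N sampling. arXiv:2604.15614.
- Kwa, T., Thomas, D., and Garriga-Alonso, A. (2024). Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*.
- Liu, Y., Wan, S., and Gündüz, D. (2026). ExpBoN: Exponential-noise Best-of-n for efficient test-time LLM alignment. arXiv:2609.21899.
- Peters, B., Niculae, V., and Martins, A. F. T. (2019). Sparse sequence-to-sequence models. *ACL*.
- Raman, V., Asi, H., and Kale, S. (2025). AdaBoN: Adaptive Best-of-N alignment. Preprint.
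- Sriraman, V., and Block, A. (2026). Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739.
- Stiennon, N., et al. (2020). Learning to summarize with human feedback. *NeurIPS*.
- Verdun, C. M., Oesterling, A., Lakkaraju, H., and Calmon, F. P. (2025). Soft Best-of-n sampling for model alignment. arXiv:2505.03156.
- Zhang, H., Li, B., Tian, W., and Sun, Q. (2026). Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727.

## Appendix A: Omitted Proofs and Theoretical Results

We begin with two lemmas. The *elasticity* of a positive function $F$ is $d\log F/d\log t$. Write $u_\beta=1+\log_\beta$.

**Lemma A.1.**

1. *The elasticity of $\psi$ lies in $[0,\theta]$ on $[1,\infty)$ and is at least $\theta/3$ on $[2,\infty)$. Hence $\theta L/3\le\log\Lambda\le\theta L$.*
2. *If $1\le\beta\le\alpha\le2$, $1\le t\le t'$ and $x\ge1$, then*
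$$\frac{u_\beta(xt')}{u_\beta(xt)}\le\frac{u_\alpha(t')}{u_\alpha(t)}\le\frac{t'}t.$$
3. *The function $b(t)=t^\theta/\psi(t)$ is nondecreasing, and $b(Ce^L)/b(Ce^z)\le\max\{1,L/z\}$ for $z>0$. If $1<\alpha\le2$, then $1\le b\le1/(\alpha-1)$.*

*Proof.* For $\alpha>2$ we have $b=1$, and the claims are immediate. For $\alpha\le2$,
$$b(t)=\frac{u_\alpha(t)}{t^{\alpha-1}}=1+(2-\alpha)\int_0^{\log t}e^{-(\alpha-1)z}\,dz.$$
This function is at least $1$, nondecreasing and concave in $\log t$, and at most $1/(\alpha-1)$ when $\alpha>1$. That gives part 3.

The elasticity of $u_\alpha$ is $1/b\le1$. It is nonincreasing in $t$ and nondecreasing in $\alpha$. Integrating gives part 2.

The elasticity of $\psi$ is $1-1/b=\theta\log_\alpha t/(1+\log_\alpha t)$. Part 1 follows because $\log_\alpha2\ge\log2>1/2$. ∎

Below, $\exp_\beta(h/0)$ means $\infty$.

**Lemma A.2.** *Let $\hat r=r_0+f$, with $r_0$ constant and $f\ge0$. Let $w$ be the output density of the selector $(\beta,\lambda,N)$.*

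1. *We have $w\le\min\{N,\exp_\beta(f/\lambda)\}$.*
2. *Suppose $h>0$ and $f$ takes no value in $(h/2,h)$. Let $\mu=\Pr(f\ge h)$ and $0\le W\le\min\{N,\exp_\beta(h/(2\lambda))\}$. Then the output satisfies $f\ge h$ with probability at least $\frac16\min\{1,\mu W\}$.*

*If $\beta$ is a symmetric function of the batch, part 1 holds with the supremum over its possible values. Part 2 holds if its hypothesis holds for each such value.*

*Proof.* For $\lambda>0$ we have $\tau\ge r_0$ in Eq. (2), since otherwise every $Np_j$ would exceed $1$. Together with $p_j\le1$, this proves part 1.

For part 2, call a candidate high if $f\ge h$, and let $X$ count the high candidates. We claim that their total selection probability is at least $\frac12\min\{1,XW/N\}$. This is clear if $\lambda=0$ or if that probability is at least $1/2$. Otherwise some other candidate has $Np_l>1/2$. By Eq. (2), every high candidate $j$ then satisfies
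$$\log_\beta(2Np_j)=2^{\beta-1}\big(\log_\beta(Np_j)-\log_\beta\tfrac12\big)\ge\frac h{2\lambda}.$$
So $p_j\ge W/(2N)$, which proves the claim.

Put $G=XW/N$ and $m=\mathbb EG=\mu W$, and assume $m>0$. Since $X$ is binomial and $W\le N$, we have $\mathbb EG^2\le m^2+m$. By Cauchy–Schwarz,
$$\mathbb E\min\{1,G\}\ge\mathbb E\frac G{1+G}\ge\frac{m^2}{\mathbb E[G(1+G)]}\ge\frac m{2+m}\ge\frac{\min\{1,m\}}3.\qquad∎$$

### A.1 Proof of Proposition 2

**Part 1: A flat instance.** Let $\hat r\equiv1/2$, so that every selector outputs $\pi_{\rm ref}$. Raise the true reward by $\eta$ on one response of probability $1/C$, and let the comparator choose that response. The error is $\epsilon$, the coverage is $C$, and the regret is $\eta(1-1/C)\ge\eta/2$. This settles the case $\theta=0$. From now on, $\theta>0$.

**Part 2: A multiscale proxy.** Let $Q=4^{1/\theta}\ge4$ and $t_i=4CQ^{i-1}$. Fix $B\ge1$, $g>0$ and $n\ge1$ with $gt_n/C\le1/2$. Put
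$$\delta=g/C,\qquad a=g/\sqrt{CB}.$$
Choose a set $\mathcal S\subseteq[n]$ of *signals*, and call the other indices *decoys*. Let $c_i=1$ for signals and $c_i=1/B$ for decoys. Response $i\in[n]$ has probability and height
$$\mu_i=c_iC/t_i^2,\qquad h_i=\delta t_i.$$
Since $\sum_{i\ge1}\mu_i\le1/(15C)$, we can give the remaining probability $\mu_0\ge29/30$ to a response $0$ of height $h_0=0$. Set $f(i)=h_i$ and $\hat r=1/2+f$. Every decoy satisfies $h_i\sqrt{\mu_i}=a$.

**Lemma A.3.** *For each selector in $\mathcal F_\alpha$ there is a window $\mathcal W\subseteq[n]$, not depending on $\mathcal S$, such that*
$$\prod_{i\in\mathcal W}\frac{\psi(t_{i+1})}{\psi(t_i)}\le64B.\tag{A.1}$$
*If $\mathcal S\cap\mathcal W=\emptyset$, then the selector's density satisfies $\mathbb E[wf]\le400\,(g+a\|w\|)$.*

*Proof.* **Step 1: Envelopes.** There are two types of selector.

- *Type I: $\beta\le\alpha<2$ and $\lambda>0$.* Let $\Omega(t)=\exp_\beta(2\delta t/\lambda-1)$ if $\delta t\ge\lambda$, and $\Omega(t)=0$ otherwise. Put $U(t)=\Omega(t)/t$ and $V(t)=N/t$.
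- *Type II: $\lambda=0$, or $\beta\ge\alpha>2$.* Put $U=\infty$ and $V(t)=\min\{N,\exp_\beta(\delta t/\lambda)\}/t$.

For Type I, $\exp_\beta(\delta t/\lambda)\le3+\Omega(t)$ and $\exp_\beta(\delta t/(2\lambda))\ge\Omega(t/4)$. Using Lemma A.2(1), both types therefore satisfy
$$w(i)\le3+t_i\min\{U,V\}(t_i),\tag{A.2}$$
$$\min\{N,\exp_\beta(h_i/(2\lambda))\}\ge\frac{t_i}4\min\{U,V\}(t_i/4).\tag{A.3}$$

The function $t^\theta V(t)$ is nonincreasing. When $V=N/t$, this holds because $\theta\le1$. In the remaining case, $\exp_\beta$ has elasticity at most $1/(\beta-1)\le1-\theta$.

For Type I, the function $t^{-\theta/3}U(t)$ is nondecreasing. Indeed, wherever $\Omega>0$, we have $\Omega\ge2$ and
$$u_\beta(\Omega(t))=\frac{2\delta t}\lambda,\qquad U(t)=\frac{2\delta}\lambda\cdot\frac{\Omega(t)}{u_\beta(\Omega(t))}.\tag{A.4}$$
By Lemma A.1 at order $\beta$, the function $\Omega$ has elasticity at least $1$, and $z/u_\beta(z)$ has elasticity at least $(2-\beta)/3\ge\theta/3$ for $z\ge2$.

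**Step 2: The window.** Define
$$H^+(t)=\min\{\delta t,\ gU(t)/B\},\qquad H^-(t)=gV(t)/B.$$
Let $j$ be the largest index in $[n]$ with $H^+(t_j/4)<H^-(t_j/4)$, or $j=1$ if there is none. Put $s=t_j/4\ge2$, and let
$$\mathcal W=\begin{cases}\{i\in[n]:\psi(t_i)\ge\psi(Bs)/B,\ \ t_i\le Bt_{j+1}\},&\text{Type I},\\[2pt] \{i\in[n]:t_j\le t_i\le B^{1/\theta}t_{j+1}\},&\text{Type II}.\end{cases}$$
In both cases $\mathcal W$ is an interval of indices. It contains every $i\in[n]$ with $t_j\le t_i\le Bt_{j+1}$, where for Type I we use $\psi(Bs)\le B\psi(s)$.

The product in (A.1) telescopes. For Type I it is at most $B\psi(4Q^2Bs)/\psi(Bs)\le64B$. For Type II it is at most $(Q^2B^{1/\theta})^\theta=16B$. This proves (A.1). Assume from now on that $\mathcal S\cap\mathcal W=\emptyset$.

**Step 3: A lower bound on $\|w\|$.** Let $l\in\{j,j+1\}\cap[n]$. This index is a decoy, and every signal above it has $t_i>Bt_l$. Summing two geometric series gives $\mu_l\le\Pr(f\ge h_l)\le3\mu_l$. By Cauchy–Schwarz, Lemma A.2(2) and (A.3),
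$$\sqrt{3\mu_l}\,\|w\|\ge\frac16\min\Big\{1,\ \frac{\mu_lt_l}4\min\{U,V\}(t_l/4)\Big\}.$$
Multiply by $h_l$, and use $h_l\sqrt{\mu_l}=a$ and $h_l\mu_lt_l=g/B$. Since $24\sqrt3<42$,
$$\min\{H^+,H^-\}(t_l/4)\le42\,a\|w\|.\tag{A.5}$$

**Step 4: An upper bound on the gain.** We have $\mathbb E[wf]=\sum_ih_i\mu_iw(i)$. The term $i=j$ equals $a\sqrt{\mu_j}\,w(j)\le a\|w\|$. By $\mu_iw(i)\le1$ and (A.2), every other term is at most $3h_i\mu_i+G_i$, where
$$G_i=\min\{\delta t_i,\ gc_iU(t_i),\ gc_iV(t_i)\}.$$
Also, $\sum_i3h_i\mu_i\le3g\sum_i1/t_i\le g$.

*Indices $i>j$.* Suppose there are any. For a decoy, $c_iV(t_i)\le V(t_{j+1})/B$ by monotonicity. The same bound holds for a signal, because it lies beyond $\mathcal W$. The values $V(t_i)$ fall by a factor of at least $4$ per index. Summing over decoys and signals separately,
$$\sum_{i>j}G_i\le\tfrac83H^-(t_{j+1})\le\tfrac83H^-(t_{j+1}/4)\le112\,a\|w\|.$$
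The last step uses the maximality of $j$ and (A.5).

*Indices $i<j$.* Suppose there are any. Then $H^+(s)<H^-(s)$, so $H^+(s)\le42a\|w\|$ by (A.5). Each such index has $t_i\le s$, so $\sum_{i<j}\delta t_i\le\frac43\delta s$. For Type II, this gives $\sum_{i<j}G_i\le\frac43H^+(s)$.

For Type I, put $x=\max\{1,U(s)/B\}$. We claim that $c_iU(t_i)\le x$ for all $i<j$. For decoys this follows from monotonicity. Suppose a signal has $U(t_i)>x$. Then $\Omega(t_i)>xt_i$, while $\Omega(s)\le xBs$. By (A.4) and Lemma A.1(2),
$$\frac s{t_i}=\frac{u_\beta(\Omega(s))}{u_\beta(\Omega(t_i))}\le\frac{u_\beta(xBs)}{u_\beta(xt_i)}\le\frac{u_\alpha(Bs)}{u_\alpha(t_i)}.$$
This says $\psi(Bs)\le B\psi(t_i)$. Hence $i\in\mathcal W$, a contradiction, and the claim holds.

As the index decreases by one, $U(t_i)$ falls by a factor of at least $4^{1/3}$. So decoys and signals each contribute at most $3x$ to $\sum_{i<j}c_iU(t_i)$. It follows that
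$$\sum_{i<j}G_i\le\min\{\tfrac43\delta s,\ 6gx\}\le6g+6H^+(s)\le6g+252\,a\|w\|.$$

For either type, adding the contributions gives $\mathbb E[wf]\le7g+365\,a\|w\|$. ∎

**Part 3: From gain to regret.** Let $A=400$ for deterministic choice and $A=400\sqrt k$ for random choice. For $1\le B\le\rho^2$, set $g=\eta\sqrt B/A$, so that $a=\epsilon/A$. Let $n$ be the largest index with
$$t_n\le\frac C{2\eta\sqrt B}.$$
Lemma A.1 gives $\rho\le\eta^{-1/3}$, so $\eta\le1/32$ ensures $n\ge1$. These choices also give $h_n\le1/800$ and $\mu_i\ge4\epsilon^2$ for all $i$.

Suppose $\mathcal S$ avoids the window of every selector in the menu, and $Z=\sum_{i=1}^nc_i\ge1$. Let $w$ be the density of a selector or of a mixture, as appropriate. Then
$$\mathbb E[wf]\le Ag+\epsilon\|w\|.\tag{A.6}$$
For a single selector this is Lemma A.3. For a mixture $w=\sum_lq_lw_l$, we also use nonnegativity of densities:
$$\sum_lq_l\|w_l\|\le\Big(k\sum_lq_l^2\|w_l\|^2\Big)^{1/2}\le\sqrt k\,\|w\|.$$

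Define the comparator by $v^*(i)=t_i/(2\sqrt Z)$ for $i\ge1$. This uses probability at most $(C/2)\sum_i1/t_i\le1/6$, and we put the rest on response $0$. Then
$$\mathbb E[(v^*)^2]\le\frac C4+\frac{30}{29}\le C,\qquad\mathbb E[v^*f]=\frac{g\sqrt Z}2.$$

Define $r^*=\hat r-\epsilon w/\|w\|$. Its error is exactly $\epsilon$. It takes values in $[0,1]$, because $w(i)/\|w\|\le\mu_i^{-1/2}\le1/(2\epsilon)$. By (A.6) and Cauchy–Schwarz, the regret is
$$\mathbb E[(v^*-w)f]+\epsilon\|w\|-\epsilon\frac{\mathbb E[v^*w]}{\|w\|}\ \ge\ \frac{g\sqrt Z}2-Ag-\eta\ \ge\ \eta\sqrt B\Big(\frac{\sqrt Z}{2A}-2\Big).\tag{A.7}$$

**Part 4: Choosing the signals.** Let $z_0=3200^2$ and $A_1=512\cdot4^{z_0}$.

*Case $\rho^2\ge A_1$.* Here $k$ is finite. Take $B=\rho^2/A_1$, and let $\mathcal S$ contain all indices outside the $k$ windows. Since $t_{n+1}>C/(2\eta\rho)$, Lemma A.1 gives
$$\frac{\psi(t_{n+1})}{\psi(t_1)}\ge\Lambda(8\rho)^{-\theta}\ge\frac{\rho^{2k}}8.$$
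Each ratio $\psi(t_{i+1})/\psi(t_i)$ lies in $[1,4]$. By (A.1), the left side is therefore at most $4^{|\mathcal S|}(64B)^k$. It follows that $Z\ge|\mathcal S|\ge z_0k$. Eq. (A.7) now gives regret at least $2\eta\sqrt{kB}$ for deterministic choice, and at least $2\eta\sqrt B$ for random choice. Both claims follow.

*Case $\rho^2<A_1$, including $k=\infty$.* For random choice, Part 1 suffices. For deterministic choice, take $B=1$ and $\mathcal S=\emptyset$. Then (A.7) applies to every selector in $\mathcal F_\alpha$, with $Z=n$. Since $Q^n>1/(8\eta)\ge\eta^{-2/5}$, we have $n\ge\max\{1,\theta L/4\}$. Use either this proxy or the flat one, whichever gives the larger bound. The regret is at least
$$\eta\max\Big\{\frac12,\ \frac{\sqrt n}{800}-2\Big\}\ge\frac{\eta\sqrt n}{4000}\gtrsim\eta\sqrt{1+\theta L}.$$
As $\rho$ is bounded by a universal constant in this case, the proof is complete. ∎

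### A.2 Proof of Proposition 3

**Part (a).** Take the instance from Proposition 2 for the given selector and $k=1$. Its proxy rewards are below $3/4$. Give total probability $\zeta$ to new responses on which $r^*=\hat r$ and $1-\hat r\sim\mathrm{Beta}(1/\kappa,1)$. Scale the old probabilities by $1-\zeta$, and extend $v^*$ by the value $1$.

The error and coverage constraints still hold, and $\Pr(1-\hat r\le z)=\zeta z^{1/\kappa}$ for $z\le1/4$. By coupling, the regret changes by at most $(N+1)\zeta$. Let $\zeta\to0$ and apply Proposition 1.

**Part (b).** Let $\hat r=r^*$. With probability $1/2$, a response is low and has reward $1/2$. Otherwise it is high and has reward $1-e^{-\zeta(1+\xi)}$, where $\xi$ is uniform on $[0,1]$ and $\zeta\ge1$. The comparator conditions on being high, so its coverage is $2$.

Let $\zeta\to\infty$. For almost every batch that contains a high response,
$$\hat\kappa\ge\frac1K\log\frac{1-r_{(2)}}{1-r_{(1)}}\to\infty,$$
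so $\hat\alpha\to2$. Low and high candidates then have limiting weights $1+1/(2\lambda)$ and $1+1/\lambda$, whose ratio is at least $1/2$. In the limit, each low candidate is therefore selected with probability at least $1/(2N)$. This also holds when the batch has no high response.

By bounded convergence, the output is low with limiting probability at least $1/4$. The comparator's value tends to $1$, so the supremum of the regret is at least $1/8$.

**Part (c).** Suppose the worst-case regret is at most $R=\frac1{60}(\epsilon^2/\log(1/\epsilon))^{1/3}$. We use instances with two responses. The common one has proxy and true reward $1/4$. The rare one has probability $\mu\le1/4$ and proxy reward $1/4+h$, where $0<h\le1/2$. On every batch,
$$\hat\kappa\le\log\frac3{3-4h}\le4h,\qquad\text{so}\qquad\hat\alpha-1\le\frac{4h}{\kappa_0}.$$
A comparator that gives the rare response probability $\sqrt\mu/2$ has coverage at most $1/4+4/3\le2$. We use it in the first two instances, with $r^*=\hat r$.

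*The sample must be large.* Take $h=1/2$ and $\mu=1/(16N^2)$. The rule selects the rare response with probability at most $N\mu$, so its regret is at least $1/(32N)$. Thus $N\ge W:=1/(32R)$.

*The temperature must be small.* If $\lambda>0$, take $h=\min\{\lambda,1/2\}$ and $\mu=1/144$. Lemma A.2(1) gives $w\le3$, so the regret is at least $h/48$. Thus $\lambda\le48R$ once $R<1/96$.

*These constraints permit reward hacking.* Take $h=192R\log W$. For $\epsilon$ small in terms of $\kappa_0$, we have $h\le1/4$, $4\le W\le1/\epsilon$ and $W^{\hat\alpha-1}\le2$. Hence
$$\log_{\hat\alpha}W\le W^{\hat\alpha-1}\log W\le2\log W\le\frac h{2\lambda}.$$
Let $\mu=\min\{1/W,\ \epsilon^2/(4h^2)\}$, and give the rare response true reward $1/4-h$. The error is at most $\epsilon$. Compare with the policy that always chooses the common response, whose coverage is at most $4/3$. Lemma A.2(2) gives
$$R\ge\frac{h\mu W}6=\min\Big\{\frac h6,\ \frac{W\epsilon^2}{24h}\Big\}.$$
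Since $h/6>R$, this forces $R^3\log W\ge\epsilon^2/147456$. But $R^3\log W\le\epsilon^2/216000$, a contradiction. ∎

### A.3 Proof of Proposition 4

If the algorithm reduces $k$, the new value exceeds $\theta L$, so the new $\rho$ is at most $\sqrt e$ by Lemma A.1. It therefore suffices to prove a regret bound of $8000\,\eta\sqrt k\,\rho$ when $k\le1+\theta L$.

Let $\varphi$ be the nonincreasing quantile function of $\hat r$, so that $\varphi(\xi)$ has the law of $\hat r$ for uniform $\xi\in(0,1)$. Define
$$\tau_0=\varphi(1/M_0),\qquad f=[\varphi-\tau_0]_+,\qquad Y^2=\int_0^{1/M_0}f^2,\qquad Y_i^2=\int_{1/M_i}^{1/M_{i-1}}f^2.$$
Two applications of Cauchy–Schwarz give
$$J_{r^*}(v^*)\le\tau_0+\sqrt C\,Y+\eta.\tag{A.8}$$

In Parts 1 and 2, fix $i$. Write $M=M_{i-1}$, $M'=M_i$, $N=N_i$, $\Delta=\Delta_i$ and $\lambda'=\lambda_i/\alpha$. For BoN, all terms involving $\lambda'$ are absent.

**Part 1: $\Gamma_i$ lower-bounds the true value.** We absorb the reward error into the regularizer, following the pessimism argument of Huang et al. (2025) at order $2$.

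Let $p$ solve (1), and put $W_j=Np_j$ and $\bar D=\mathbb ED_\alpha(p)$. Then $J_{\hat r}(w)=O_i+\lambda'\bar D$. By Jensen's inequality and symmetry,
$$\|w\|^2\le\mathbb E\sum_jp_jW_j.$$
We claim that $\epsilon\|w\|\le\lambda'\bar D+3\Delta$. This gives
$$J_{r^*}(w)\ge J_{\hat r}(w)-\epsilon\|w\|\ge\Gamma_i.\tag{A.9}$$

*BoN.* Here $\epsilon\|w\|\le\epsilon\sqrt N=\Delta$.

*Orders $\alpha\le2$.* Since $\psi$ is nondecreasing and $\log_\alpha\ge\log$, each positive $W_j$ satisfies
$$W_j\le\psi(N)\,u_\alpha(\max\{W_j,1\})\le\psi(N)\big(1+\log_\alpha W_j+[\log(1/W_j)]_+\big).$$
Also $p_j[\log(1/W_j)]_+\le1/N$. Therefore $\|w\|^2\le\psi(N)(2+\bar D)$. We have $\lambda'=\Delta/u_\alpha(M)\le\Delta$ and $\epsilon^2\psi(N)=\lambda'\Delta$, so the AM–GM inequality gives
$$\epsilon\|w\|\le\lambda'(2+\bar D)+\Delta/4\le\lambda'\bar D+3\Delta.$$

*Orders $2<\alpha<\infty$.* Put $P=MN^{\alpha-2}=(\Delta/\epsilon)^{2\alpha-2}\ge1$ and
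$$T=\mathbb E\sum_jp_jW_j^{\alpha-1}=1+(\alpha-1)\bar D.$$
By Jensen's inequality, $\|w\|^2\le T^{1/(\alpha-1)}$. Hence
$$\epsilon\|w\|\le\Delta(T/P)^{1/(2\alpha-2)}\le\Delta(1+T/P)\le2\Delta+\lambda'\bar D.$$

**Part 2: $\Gamma_i$ captures band $i$.** We first construct $v\ge0$, supported on $(0,1/M]$, with
$$\int v\le1,\qquad\int v^2\le M,\qquad v\le N,\qquad\int vf\ge\sqrt M\,Y_i.$$
If $Y_i=0$, take $v=0$. Otherwise, if $f(1/M')\le Y_i\sqrt{M'}$, take $v=\sqrt Mf/Y_i$ on $[1/M',1/M]$. In the remaining case, take $v=\sqrt{MM'}$ on $(0,1/M']$. The four properties follow from Cauchy–Schwarz and the monotonicity of $f$.

Represent the candidates' rewards as $\varphi(\xi_j)$, with independent uniform $\xi_j$, and put $v_j=v(\xi_j)$. Let $X$ count the indices with $\xi_j\le1/M_0$. Let $p^\circ$ be uniform on these indices, or on all indices if $X=0$. We evaluate (1) at the feasible vector
$$\tilde p_j=\frac{v_j+Np_j^\circ}{N+\sum_lv_l}.$$

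If $X\ge1$, this vector is supported on rewards of at least $\tau_0$. If $X=0$, all $v_j$ vanish. Thus
$$\sum_j\tilde p_jr_j\ge\tau_0-\mathbb 1(X=0)+\frac{\sum_jv_jf(\xi_j)}{N+\sum_lv_l}.$$
We have $\Pr(X=0)\le e^{-N/M_0}\le e^{-s_1}\le\eta$. Given $\xi_j$, the denominator has mean at most $3N$. Jensen's inequality therefore gives
$$\mathbb E\sum_j\tilde p_jr_j\ge\tau_0-\eta+\sqrt M\,Y_i/3.$$

Next, $N\sum_j(p_j^\circ)^2\le2N/(X+1)$ and $\mathbb E[1/(X+1)]\le M_0/(N+1)$. Since $\tilde p_j\le v_j/N+p_j^\circ$,
$$\mathbb E\Big[N\sum_j\tilde p_j^2\Big]\le2M+4M_0\le6M.$$
For $\alpha\le2$, concavity of $\log_\alpha$ and Lemma A.1(2) give
$$\lambda'\,\mathbb ED_\alpha(\tilde p)\le\lambda'\log_\alpha(6M)\le6\lambda'u_\alpha(M)=6\Delta.$$
For $2<\alpha<\infty$, the bound $N\tilde p_j\le N$ gives
$$\lambda'\,\mathbb ED_\alpha(\tilde p)\le\frac{6\lambda'MN^{\alpha-2}}{\alpha-1}=6\Delta.$$
Write $B_i=\psi(N_i)/\psi(M_{i-1})$. In every case,
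$$\Gamma_i\ge\tau_0-\eta+\sqrt{M_{i-1}}\Big(\frac{Y_i}3-9\epsilon\sqrt{B_i}\Big).\tag{A.10}$$

**Part 3: The widths of the bands.** We show that
$$B_1\le36^2k\rho^2,\qquad B_i\le2\rho^2\quad(i\ge2).\tag{A.11}$$
If $\theta=0$, then $\psi=1$ and there is nothing to prove. Let $\theta>0$. For $i\ge2$, we have $N_i\le2\gamma M_{i-1}$, so $B_i\le(2\gamma)^\theta\le2\rho^2$.

For the first band, Lemma A.1(1) gives $\log\rho\ge\theta L/(9k)$. Hence $k\rho^2\ge k+2\theta L/9$, and
$$\frac{\psi(CL)}{\psi(C)}\le L^\theta\le1+\theta L\le\tfrac92k\rho^2.$$
Now put $\sigma=1/(\eta\rho\gamma^{k-1})$. From $\rho^{2k+\theta}=\Lambda=\eta^{-\theta}b(C)/b(C/\eta)$, we get
$$\sigma^\theta=\rho^2\,\frac{b(C/\eta)}{b(C)}\ge\rho^2.$$
So $\log\sigma\ge2L/(9k)$. By Lemma A.1(3),
$$\frac{\psi(C\sigma)}{\psi(C)}=\rho^2\,\frac{b(C/\eta)}{b(C\sigma)}\le\tfrac92k\rho^2.$$
Since $s_1=\max\{L,\sigma\}$ and $N_1\le288Cs_1$, we obtain $B_1\le288\cdot\frac92k\rho^2=36^2k\rho^2$.

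**Part 4: One of the bands suffices.** By (A.9), the output of Algorithm 1 has true value at least $\max_i\Gamma_i$. Put $Y_*=3888\,\epsilon\sqrt k\,\rho$.

If $Y\le Y_*$, use $\Gamma_1$. By (A.8), (A.10) and (A.11), the regret is at most
$$\sqrt C\,Y_*+2\eta+12\cdot9\cdot36\,\eta\sqrt k\,\rho\le8000\,\eta\sqrt k\,\rho.$$

Suppose $Y>Y_*$. Since $f\le1$ and $s_k\ge1/(\eta\rho)$,
$$\sum_iY_i^2\ge Y^2-1/M_k\ge Y^2-\epsilon^2\rho^2\ge Y^2/2.$$
So either $Y_1\ge Y/2$, or $Y_i\ge Y/(2\sqrt k)$ for some $i\ge2$. Fix such an index $i$. By (A.11), it satisfies $Y_i\ge54\,\epsilon\sqrt{B_i}$. It also satisfies $\sqrt{M_{i-1}}\,Y_i\ge6\sqrt C\,Y$, because $s_1\ge L\ge\sqrt{1+L}\ge\sqrt k$. Eq. (A.10) now gives
$$\Gamma_i\ge\tau_0-\eta+\sqrt{M_{i-1}}\,Y_i/6\ge\tau_0-\eta+\sqrt C\,Y.$$
By (A.8), the regret is at most $2\eta$. ∎
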